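# A short proof and a correction of the expansion for the doubly robust Kaplan–Meier estimator using an instrumental variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xia, Zhan and Zhang (2022) estimate the survival probability under a treatment regime by a doubly robust product-limit estimator that uses a binary instrumental variable. Their main theorem writes its error as a normal term plus products of nuisance errors. We show that the product limit telescopes, so that the estimator is exactly a sample mean. Two conditional expectations then give its bias. The bias formula shows that the theorem is false as printed, because one product of errors must be replaced by a Stieltjes integral. Two regularity conditions also need amendment, and we give a counterexample for each of the three changes. We prove the corrected theorem, including double robustness, and recover the printed expansion when one survival fit is regular at the root-$n$ rate and the other is consistent.

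## 1 Introduction

Choosing a treatment regime for a chronic disease requires an estimate of the survival probability that each candidate regime would produce. Jiang et al. (2017) used weighted Kaplan–Meier estimators for this purpose when all confounders are measured. When some are not, an instrumental variable (IV) can restore identification. This was developed for uncensored outcomes by Wang and Tchetgen Tchetgen (2018) and Cui and Tchetgen Tchetgen (2021). For censored outcomes, Lee et al. (2020) studied effects among compliers, and Cui et al. (in press) studied outcome-weighted learning.

Xia, Zhan and Zhang (2022), hereafter XZZ, proposed the doubly robust Kaplan–Meier estimator with an IV (DRKME-IV). It is a product limit whose numerator and denominator come from two separate influence functions. Their main result, Theorem 2, is an asymptotic expansion of this estimator.

Two lines of earlier work are closest to ours. The first identifies product-limit estimators with weighted averages. See Satten and Datta (2001), the Volterra-equation treatment of Strawderman and Baer (2023), and the results of Xu et al. (2026) and Mao (2026) for augmented weighting. The second concerns the censoring augmentation of Robins and Rotnitzky (1992). Westling et al. (2024) obtained its bias as an integral by the Duhamel equation, and Wang et al. (2022) met a similar integral under truncation. Ying (2023) wrote the augmentation as an integral against an inverse-weighted censoring indicator, a representation that we borrow. He also explained why the usual product-rate argument does not bound such integrals.

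This article makes three contributions. First, we show that the numerator of the DRKME-IV is minus the differential of its denominator, and that the denominator starts at one. The analysis thus reduces to one sample mean at one time point. It needs no linearization of the product limit, no separate expansion of the numerator, no weak convergence of processes in time and no martingale theory.

Second, we show that **Theorem 2 of XZZ is false as printed**, and we prove a corrected version. One remainder term is changed, the Donsker condition is placed on the fitted score, and asymptotic normality requires any misspecified fit to have a limit.

Third, we give conditions under which the printed remainder is valid.

Section 2 defines the estimator, Section 3 states the results, and Section 4 gives the counterexamples. Section 5 discusses the scope. Appendix A contains the proofs, and Appendix B gives a sufficient condition for the Donsker assumption. The supporting information of XZZ, which contains their proofs, was not available to us, and we use nothing from it.

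## 2 Methodology

Let $A\in\{0,1\}$ be the treatment, $Z\in\{0,1\}$ the IV, $L$ the covariates and $U$ the unmeasured confounder. Put $X=(Z,L,A)$. Counterfactual survival times are written $T^*(z,a)$ and $T^*(a)$. The survival time $T=T^*(A)$ and the censoring time $C$ are positive. We observe $n$ independent copies of $(X,\tilde T,I\{T\le C\})$, where $\tilde T=\min(T,C)$. Define

$$
N(s)=I\{\tilde T\le s,\,T\le C\},\qquad N_C(s)=I\{\tilde T\le s,\,T>C\},\qquad Y(s)=I\{\tilde T\ge s\}.
$$

Fix a time $t$ and a regime $d_\eta=I\{(1,L^\top)\eta\ge0\}$. The target is $S^*(t;\eta)=P\{T^*(d_\eta)>t\}$.

### 2.1 The counterfactual survival function with unmeasured confounders

Let $\pi$ and $f$ denote the conditional mass functions of $A$ and $Z$. Write $p_z=\pi(1|z,L)$, $f_z=f(z|L)$ and $\delta=p_1-p_0$. The assumptions are those of XZZ, for $z,a\in\{0,1\}$.

**A1:** $T^*(a)\perp C\mid Z,L,A$.

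**A2:** $T^*(z,a)\perp (Z,A)\mid L,U$.

**A3:** $Z\not\perp A\mid L$.

**A4:** $T^*(z,a)=T^*(a)$.

**A5:** $Z\perp U\mid L$.

**A6:** $0<f_1<1$.

**A7:** $\pi(1|1,L,U)-\pi(1|0,L,U)=\delta$.

Let $S(s|X)=P(T>s|X)$ and $G(s|X)=P(C>s|X)$. The functions $S_T$ and $S_C$ of XZZ are their left limits. We take the true curves to be continuous on $[0,t]$, as is implicit in XZZ's definition of cumulative hazards as negative logarithms. The argument $X$ is usually suppressed. Set

$$
D=(2A-1)I\{A=d_\eta\}=A+d_\eta-1,\qquad w=\frac{2Z-1}{\delta f_Z},
$$

$$
\mu_z(s)=(p_z+d_\eta-1)\,S(s|z,L,d_\eta),\qquad \gamma(s)=\frac{\mu_1(s)-\mu_0(s)}{\delta}.
$$

### 2.2 The doubly robust estimator

Let $\hat\pi,\hat f$ be fitted mass functions. Let $\hat S,\hat G$ be fitted survival curves, which are right-continuous, start at one and may jump. Their cumulative hazards are given by $d\hat\Lambda_T=-d\hat S/\hat S_-$ and $d\hat\Lambda_C=-d\hat G/\hat G_-$, where a subscript minus denotes the left limit. Other hats denote substitution of these fits, and $\int_0^s$ means $\int_{(0,s]}$. With $\Delta N=N-N_-$, define

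$$
d\hat M=dN_C-(Y-\Delta N)\,d\hat\Lambda_C,\qquad
\hat Q(s)=\int_0^s\frac{d\hat M}{\hat S\hat G},\qquad
\hat H(s)=\frac{I\{\tilde T>s\}}{\hat G(s)}+\hat S(s)\hat Q(s),
$$

$$
\hat\phi=\hat\gamma+\hat w\{D\hat H-\hat\mu_0-(A-\hat p_0)\hat\gamma\}.
\tag{1}
$$

Writing $\mathbb P_n$ for the sample mean, the DRKME-IV is

$$
\hat S_D^*(t;\eta)=\prod_{0<s\le t}\left\{1-\frac{\mathbb P_n\hat\psi_1(ds)}{\mathbb P_n\hat\psi_2(s)}\right\},
\tag{2}
$$

where $\hat\psi_2=\hat\phi_-$ and

$$
\hat\psi_1=-d\hat\gamma+\hat w\left\{D\left(\frac{dN}{\hat G_-}-\hat Q_-\,d\hat S\right)+d\hat\mu_0+(A-\hat p_0)\,d\hat\gamma\right\}.
$$

The quantities $\hat\gamma_1,\hat\gamma_1',\hat\gamma_2,\hat\gamma_2'$ of XZZ are $-d\hat\gamma,-d\hat\mu_0,\hat\gamma_-,\hat\mu_{0-}$, respectively. Statements about (2) presuppose that it is defined, meaning that the ratio in it is a finite signed measure with nonzero denominators.

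**Remark 1.** We break ties in the usual way, with failures before censorings. XZZ have $Y$ in place of $Y-\Delta N$, and $\hat S_-$ in place of $\hat S$ inside $\hat Q$. The two versions agree unless a jump of $N$ or $\hat S$ coincides with a jump of $N_C$ or $\hat G$. This has probability zero for continuous fits. It also has probability zero when $\hat S$ jumps only at observed failure times and $\hat G$ only at observed censoring times.

## 3 Asymptotic properties

Expectations $E$ and $P$ integrate over a new observation with the fits held fixed. Let $\|\cdot\|$ be the $L_2(P)$ norm, and put $\|g\|_{z,a}=\|g(z,L,a)\|$. Note that $\|g(X)\|\le\sum_{z,a}\|g\|_{z,a}$. For a function of time, put $|g|_\infty=\sup_{s\le t}|g(s)|$.

**C1\*:** With probability tending to one, $\hat\phi(t)$ lies in a fixed Donsker class.

**C2\*:** The functions $\hat\delta$, $\hat f_z$, $\hat S(t|z,\cdot,a)$ and $\hat G(t|z,\cdot,a)$ exceed a constant $\epsilon>0$.

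**C3\*:** Either (i) $\hat\pi,\hat f,\hat G$ are consistent or (ii) $\hat\pi,\hat S$ are consistent. Consistency means that the error is $o_p(1)$ in $\|\cdot\|_{z,a}$ for each $z,a$ and each $s\le t$.

**C4\*:** In the same sense, $\hat f,\hat S,\hat G$ converge to deterministic, possibly incorrect, limits $\bar f,\bar S,\bar G$, where $\bar S,\bar G$ are continuous survival curves.

Conditions C2\* and C3\* are those of XZZ. We keep the bound on $\hat\delta$ from their C2, which their C2\* is meant to extend, and we do not need their lower bound on $\hat\pi$. Our use of right-continuous curves matters only if a fit jumps exactly at $t$.

XZZ phrase C1\* in terms of the fits themselves, and Appendix B derives our version from a condition of that kind. Condition C4\* is not in XZZ and is used only for asymptotic normality.

Define

$$
\rho_1=\sup_{0\le s\le t}\sum_{z,a}\|\pi S(s)-\hat\pi\hat S(s)\|_{z,a}\,\|\delta f_z-\hat\delta\hat f_z\|,
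$$

$$
\rho_2^\circ=\sup_{0\le s\le t}\sum_{z,a}\|S(s)-\hat S(s)\|_{z,a}\,\|G(s)-\hat G(s)\|_{z,a}.
$$

Theorem 2 of XZZ asserts that

$$
\hat S_D^*(t;\eta)-S^*(t;\eta)=O_p(\rho_1+\rho_2^\circ)+\mathbb W(t)+o_p(n^{-1/2}),
\tag{3}
$$

where $n^{1/2}\mathbb W(t)$ is asymptotically normal with mean zero. The corrected statement replaces $\rho_2^\circ$ by

$$
\rho_2=E|J|,\qquad J=\int_0^t v_-\,du,\qquad u=\frac S{\hat S}-1,\qquad v=\frac G{\hat G}-1.
$$

The integral $J$ is the one found by Westling et al. (2024) in the setting without an IV.

**Theorem 1.** *Under A1–A7 and C1\*–C3\*, for any given $\eta$, we have $\hat S_D^*(t;\eta)=\mathbb P_n\hat\phi(t)$ and*

$$
\hat S_D^*(t;\eta)-S^*(t;\eta)=R_n+(\mathbb P_n-P)\hat\phi(t),\qquad |R_n|\le K(\rho_1+\rho_2),
$$

*where $K$ depends only on $\epsilon$. Moreover, $\rho_1+\rho_2=o_p(1)$ and $(\mathbb P_n-P)\hat\phi(t)=O_p(n^{-1/2})$. If C4\* also holds, then*

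$$
\hat S_D^*(t;\eta)-S^*(t;\eta)=O_p(\rho_1+\rho_2)+\mathbb W(t)+o_p(n^{-1/2}).
$$

*Here $\mathbb W(t)=(\mathbb P_n-P)\bar\phi(t)$, the score $\bar\phi$ is (1) computed from $(\pi,\bar f,\bar S,\bar G)$, and $n^{1/2}\mathbb W(t)$ converges in law to a centred normal distribution with variance $\operatorname{var}\bar\phi(t)$.*

In particular, the estimator is consistent under either alternative in C3\*. This is the double robustness claimed by XZZ.

To relate the theorem to (3), let $\omega(g,\zeta)=\sup\{|g(r)-g(s)|:r,s\le t,\ |r-s|\le\zeta\}$. Call a survival fit *regular* if its relative error $g$ (that is, $u$ or $v$) satisfies

$$
\big\||g|_\infty\big\|=O_p(n^{-1/2}),\qquad E\,\omega(g,\zeta_n)=o_p(n^{-1/2})\quad\text{whenever }\zeta_n\to0.
$$

This is the usual behaviour of a correctly specified Cox model with bounded covariates (Andersen and Gill, 1982).

**Corollary 1.** *Assume A1–A7 and C1\*–C4\*.*

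*(a) If one survival fit is regular and the other is consistent, then $\rho_2=o_p(n^{-1/2})$, and (3) holds as printed.*

*(b) If one survival fit is regular, then $\rho_2=O_p(n^{-1/2})$. Hence (3) holds as printed whenever $n^{-1/2}=O_p(\rho_1+\rho_2^\circ)$.*

*(c) If $S$ and $\hat S$ have hazard rates $\lambda$ and $\hat\lambda$, then (3) holds with $\|\lambda(s)-\hat\lambda(s)\|_{z,a}$ in place of $\|S(s)-\hat S(s)\|_{z,a}$ in $\rho_2^\circ$.*

## 4 Counterexamples

We show that none of the three amendments can simply be dropped. All three examples use the following design.

Let $U$ be constant, and let $L$, $(Z,A)$, $T$ and $C$ be independent. Take $L$ uniform on $[0,1]$, $Z$ Bernoulli$(1/2)$ and $P(A=Z|Z)=3/4$. Take $T=T^*(0)=T^*(1)$ and $C$ standard exponential. Then A1–A7 hold. Set $t=1$ and $d_\eta\equiv1$. Any fit not mentioned equals the truth. In each example, C2\* and C3\* hold and (1) reduces to

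$$
\hat\phi=\hat S+\hat wA(\hat H-\hat S).
$$

Note also that $w=4(2Z-1)$ and $E(wA)=1$.

The fitted curves below are continuous and uniformly consistent. By (8) in Appendix A and the uniform law of large numbers for bounded monotone processes, $\mathbb P_n\hat\phi(s)\to e^{-s}$ uniformly in probability. Thus (2) is defined with probability tending to one, and it equals $\mathbb P_n\hat\phi(1)$ by Step 1 of Appendix A.

### 4.1 The printed remainder is too small

Let $b=n^{-1/3}\le1/2$, and take $\hat S=e^{-s}/(1+u)$ and $\hat G=e^{-s}/(1+v)$ with

$$
u(s)=b\sin\frac{s}{2b},\qquad v(s)=b\left(1-\cos\frac{s}{2b}\right).
$$

These are survival curves with hazard rates in $[0,2]$. They are deterministic, free of $X$ and within $O(b)$ of the truth. Hence all conditions of XZZ hold, and so do C1\* (by Appendix B) and C4\*.

Here $\rho_1=0$ and $\rho_2^\circ=O(n^{-2/3})$, so (3) predicts an error of order $O_p(n^{-1/2})$. However,

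$$
J=\frac b2\int_0^1\left(1-\cos\frac s{2b}\right)\cos\frac s{2b}\,ds=-\frac b4+O(b^2).
$$

The exact bias formula (6) gives $R_n=\hat S(1)J$. Therefore

$$
n^{1/3}\{\hat S_D^*(1;\eta)-S^*(1;\eta)\}\longrightarrow-\frac1{4e}\quad\text{in probability}.
$$

This refutes (3). It also refutes the conclusion drawn from (3) that $n^{-1/4}$ rates for the fits guarantee root-$n$ consistency.

### 4.2 A Donsker condition on the time sections is not enough

Let $b=n^{-2/5}$ and $\hat G(s|z,l,a)=e^{-s}/\{1+v(s,l)\}$. For each subject with $Z_i=A_i=1$ and an observed failure in $[b,1]$, put $v(s,L_i)=(b-|s-T_i|)_+/2$. Put $v(s,l)=0$ for all other $l$. Then $\hat G=G$ almost everywhere, so $\rho_1=\rho_2=\rho_2^\circ=0$. For a related perturbation on a small set, see Escanciano and Gazzei (2026, Appendix C.2).

Uniformly in $s$, the function $\hat G(s|\cdot)-e^{-s}$ is bounded by $b$ and supported on $O_p(nb)$ values of $l$. Since $nb^{11/4}\to0$, with probability tending to one all sections $\hat G(s|\cdot)$ lie in

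$$
\Big\{c+g:\ |c|\le1,\ \sum_l|g(l)|^{7/4}\le1\Big\}.
$$

This class is Donsker, because Hölder's inequality gives $n^{1/2}|(\mathbb P_n-P)g|\le n^{-1/14}$ almost surely.

By (4), the perturbation changes $\hat H_i(1)$ by $-e^{2T_i-1}b/2+O(b^2)$ for each selected subject. The law of large numbers then gives $n^{2/5}\{\hat S_D^*(1;\eta)-S^*(1;\eta)\}\to-3/(4e)$ in probability.

### 4.3 A misspecified fit needs a limit

Let $\hat f_1=(1+Z_1)/4$, where $Z_1$ is the IV of the first subject. Condition C1\* holds and all remainders vanish. The variance of $\hat\phi(1)$ is a positive multiple of $E(\hat w^2A)$, which equals $8$ if $Z_1=1$ and $224/9$ otherwise. The root-$n$ error therefore converges to a mixture of two centred normal laws with different variances, which is not normal.

## 5 Discussion

The identity $\hat S_D^*(t;\eta)=\mathbb P_n\hat\phi(t)$ holds in every sample, whether or not the fits are correct. It relies on linking fitted curves and hazards as in Section 2.2. If a step-function hazard is instead paired with $\exp(-\hat\Lambda)$, the identity need not be exact. Since the $i$th summand depends on the regime only through $d_\eta(L_i)$, maximizing the DRKME-IV is a weighted classification problem.

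We have treated only the main theorem of XZZ. Their Theorem 1, on the unaugmented estimator, and their Theorem 3, on kernel smoothing, are not addressed.

## Appendix A: Proofs

The constant $K$ depends only on $\epsilon$ and may change between occurrences. We use the product rule $d(gh)=g_-\,dh+h\,dg$ and two textbook facts.

**F1** (Andersen et al., 1993, Theorem II.6.1). If $B$ is right-continuous and of bounded variation, then $\prod_{(0,s]}(1+dB)$ is the unique right-continuous solution with left limits of $y(s)=1+\int_0^sy_-\,dB$.

**F2** (van der Vaart, 1998, Lemma 19.24). If $\hat g$ lies in a Donsker class and $\|\hat g-g\|=o_p(1)$ for a fixed $g\in L_2(P)$, then $(\mathbb P_n-P)(\hat g-g)=o_p(n^{-1/2})$.

### Proof of Theorem 1

Put

$$
\tau(s)=\frac{I\{T>s\}}{\hat S(s)},\qquad \kappa(s)=\frac{I\{C>s\}}{\hat G(s)}.
$$

*Step 1: the product telescopes.* We have $d(1/\hat G)=d\hat\Lambda_C/\hat G$ and $(Y-\Delta N)(s)=I\{T>s,\,C\ge s\}$. The product rule therefore gives $I\{T>s\}\,d\kappa=-d\hat M/\hat G$, that is, $d\hat Q=-\tau\,d\kappa$.

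Now differentiate $\hat H=I\{T>s\}\kappa+\hat S\hat Q$. The two terms in $d\kappa$ cancel, leaving

$$
d\hat H=-\frac{dN}{\hat G_-}+\hat Q_-\,d\hat S.
$$

Hence $\hat\psi_1=-d\hat\phi$. At time zero, $\hat H=\hat\gamma=1$ and $D-\hat\mu_0=A-\hat p_0$, so $\hat\phi(0)=1$. With $\Psi=\mathbb P_n\hat\phi$, fact F1 yields

$$
\hat S_D^*(t;\eta)=\prod_{(0,t]}\left(1+\frac{d\Psi}{\Psi_-}\right)=\Psi(t).
$$

*Step 2: condition on $X$.* Integration by parts gives

$$
\hat H(t)=\hat S(t)\left\{\tau(t)\kappa(t)-\int_0^t\tau\,d\kappa\right\}
=\hat S(t)\left\{1+\int_0^t\kappa_-\,d\tau\right\}.
\tag{4}
$$

Given $X$, the processes $\tau$ and $\kappa$ are independent by A1, with means $1+u$ and $1+v$. By Fubini's theorem,

$$
E\{\hat H(t)|X\}=\hat S(t)\left\{1+\int_0^t(1+v_-)\,du\right\}=S(t)+\hat S(t)J.
\tag{5}
$$

*Step 3: condition on $L$.* This step follows the IV algebra of Wang and Tchetgen Tchetgen (2018). All curves are evaluated at $t$. By A2, A4 and A5,

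$$
\mu_z=E[DI\{T>t\}|Z=z,L]
=E\Big[\{\pi(1|z,L,U)+d_\eta-1\}\,P\{T^*(d_\eta)>t|L,U\}\,\Big|\,L\Big].
$$

Conditions C2\* and C3\* force $\delta\ge\epsilon$ almost surely. Subtracting the cases $z=1$ and $z=0$ and using A7, we get $E\gamma=S^*(t;\eta)$. Next put

$$
e_z=\mu_z-\hat\mu_0-(p_z-\hat p_0)\hat\gamma=(\mu_z-\hat\mu_z)-(p_z-\hat p_z)\hat\gamma,
$$

where the two forms agree because $\hat\mu_1-\hat\mu_0=\hat\delta\hat\gamma$. By (1) and (5),

$$
E(\hat\phi|L)=\hat\gamma+\sum_z(2z-1)\frac{f_z\,e_z}{\hat\delta\hat f_z}+E(\hat wD\hat SJ|L).
$$

The first form of $e_z$ gives $\hat\gamma=\gamma-(e_1-e_0)/\delta$. Consequently,

$$
R_n:=P\hat\phi(t)-S^*(t;\eta)
=E\sum_z(2z-1)\frac{\delta f_z-\hat\delta\hat f_z}{\delta\hat\delta\hat f_z}\,e_z+E(\hat wD\hat SJ).
\tag{6}
$$

Up to sign, $\mu_z-\hat\mu_z$ and $p_z-\hat p_z$ are the values of $\pi S(s)-\hat\pi\hat S(s)$ at $(s,a)=(t,d_\eta)$ and $(s,a)=(0,1)$. The second form of $e_z$, condition C2\* and the Cauchy–Schwarz inequality now give $|R_n|\le K(\rho_1+\rho_2)$.

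*Step 4: pass to the limit.* If the suprema and total variations of $g$ and $h$ are at most $K$, then

$$
\left|\int_0^tg_-\,dh\right|\le K\min(|g|_\infty,|h|_\infty).
$$

The bound in $|g|_\infty$ is immediate, and the other follows by integration by parts. Each of $\tau,\kappa,1+u,1+v$ is a product of two bounded monotone functions. Applying the inequality to $J$, and to each factor of the bilinear integral in (4) at any time up to $t$, gives

$$
|J|\le K\min\big(|u|_\infty,|v|_\infty\big)\le K\min\big(|\hat S-S|_\infty,\ |\hat G-G|_\infty\big),
\tag{7}
$$

$$
|\hat H-\bar H|_\infty\le K\big(|\hat S-\bar S|_\infty+|\hat G-\bar G|_\infty\big).
\tag{8}
$$

Here $\bar H$ is computed from any survival curves $\bar S,\bar G$ that are at least $\epsilon$ on $[0,t]$.

Pólya's argument makes the convergence in C3\* and C4\* uniform in time. Indeed, for survival curves $\hat F,F$ and $s_j=jt/m$,

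$$
|\hat F-F|_\infty\le\sum_{j=1}^m|\hat F(s_j)-F(s_j)|+\max_j\{F(s_{j-1})-F(s_j)\}.
$$

Take norms, let $n\to\infty$, and then let $m\to\infty$, using the continuity of the limit $F$ and dominated convergence.

Thus, under either alternative in C3\*, one factor in each term of $\rho_1$ is $o_p(1)$ uniformly in $s$ and the other is bounded. Also $\rho_2=o_p(1)$ by (7). Condition C1\* gives $(\mathbb P_n-P)\hat\phi(t)=O_p(n^{-1/2})$.

Under C4\*, the limits inherit the lower bound $\epsilon$, so (1) and (8) give $\|\hat\phi(t)-\bar\phi(t)\|=o_p(1)$. Fact F2 and the central limit theorem for the bounded variable $\bar\phi(t)$ complete the proof. $\square$

### Proof of Corollary 1

For (a), we use a step-function approximation, as in Gill (1989). Divide $(0,t]$ into $m$ equal cells and freeze the integrand on each cell. Doing this in both $J=\int_0^t v_-\,du$ and $J=u(t)v(t)-\int_0^t u\,dv$ gives

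$$
|J|\le(2m+1)|u|_\infty|v|_\infty+K\min\{\omega(u,t/m),\ \omega(v,t/m)\}.
$$

By Step 4 and Cauchy–Schwarz, $E(|u|_\infty|v|_\infty)=o_p(n^{-1/2})$. Letting $m\to\infty$ slowly enough with $n$ gives $\rho_2=o_p(n^{-1/2})$.

Part (b) follows from (7). For (c), substitute $du=(S/\hat S)(\hat\lambda-\lambda)\,ds$ into $J$ and apply Cauchy–Schwarz at each $s$. $\square$

## Appendix B: A sufficient condition for C1\*

**Lemma 1.** *Assume C2\*. Suppose that $d\hat\Lambda_j(s|x)=\hat\lambda_j(s|x)\,\hat\nu(ds)$ for $j\in\{T,C\}$, where $\hat\nu$ is a probability measure on $(0,t]$ that does not depend on $x$. Suppose that, with probability tending to one, a fixed uniformly bounded Donsker class of functions of $L$ contains*

$$
\hat\pi,\quad \hat f,\quad \hat S(s),\quad \hat G(s),\quad \hat G(s-),\quad \hat\lambda_T(s),\quad \hat\lambda_C(s)
$$

*for all $s\le t$ and all $z,a$. Then C1\* holds.*

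The measure $\hat\nu$ may be random and discrete. For Cox fits it can be taken proportional to the sum of the two fitted baseline hazard measures.

*Proof.* A Lipschitz function of finitely many uniformly bounded Donsker classes is Donsker (van der Vaart and Wellner, 1996, Theorem 2.10.6).

The mixtures $\int g_r\,\nu(dr)$ of a uniformly bounded Donsker class, with $\nu$ a probability measure and $g_r$ jointly measurable, also form a Donsker class. To see this, replace each $g_r$ by its nearest point in a finite $\zeta$-net. The new mixture lies in the convex hull of the net, which is finite-dimensional. It is within $\zeta$ of the old one in $L_2(P)$. By Fubini's theorem, the empirical process changes by at most its $\zeta$-modulus over the original class. Total boundedness and asymptotic equicontinuity follow.

The integral in (4) equals

$$
-\frac{N(t)}{\hat S(\tilde T)\hat G(\tilde T-)}+\int_0^t\frac{Y(r)\hat\lambda_T(r)}{\hat S(r)\hat G(r-)}\,\hat\nu(dr),
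$$

where the first term is zero if $N(t)=0$. On $\{\tilde T\le t\}$,

$$
\frac1{\hat S(\tilde T)}=1+\int_0^tI\{r\le\tilde T\}\frac{\hat\lambda_T(r)}{\hat S(r)}\,\hat\nu(dr),\qquad
\frac1{\hat G(\tilde T-)}=1+\int_0^tI\{r<\tilde T\}\frac{\hat\lambda_C(r)}{\hat G(r)}\,\hat\nu(dr).
$$

Indicators of half-lines form a Donsker class, so each of these three integrals is a mixture of the kind above. By (1), (4) and C2\*, the score $\hat\phi(t)$ is a Lipschitz function of these integrals, the fits at time $t$ and $(Z,A,d_\eta,N(t))$. $\square$

## References

Andersen, P. K., Borgan, Ø., Gill, R. D., Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer.

Andersen, P. K., Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Cui, Y., Guo, J., Li, W., Tanser, F., Xiang, D. (in press). Learning optimal treatment regimes with survival data under imperfect compliance: an instrumental variable approach. *Statist. Sinica*. doi:10.5705/ss.202024.0420.

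Cui, Y., Tchetgen Tchetgen, E. (2021). A semiparametric instrumental variable approach to optimal treatment regimes under endogeneity. *J. Amer. Statist. Assoc.* 116, 162–173.

Escanciano, J. C., Gazzei, G. (2026). Debiasing functionals of conditional distributions. arXiv:2610.38529.

Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). *Scand. J. Statist.* 16, 97–128.

Jiang, R., Lu, W., Song, R., Davidian, M. (2017). On estimation of optimal treatment regimes for maximizing $t$-year survival probability. *J. R. Stat. Soc. B* 79, 1165–1185.

Lee, Y., Kennedy, E. H., Mitra, N. (2020). Doubly robust nonparametric instrumental variable estimators for survival outcomes. arXiv:2007.12973.

Mao, L. (2026). Aalen–Johansen as an augmented IPCW estimator. arXiv:2611.32026.

Robins, J. M., Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS Epidemiology: Methodological Issues*, 297–331. Birkhäuser.

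Satten, G. A., Datta, S. (2001). The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *Amer. Statist.* 55, 207–210.

Strawderman, R. L., Baer, B. R. (2023). On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L., Tchetgen Tchetgen, E. (2018). Bounded, efficient and multiply robust estimation of average treatment effects using instrumental variables. *J. R. Stat. Soc. B* 80, 531–550.

Wang, Y., Ying, A., Xu, R. (2022). Doubly robust estimation under covariate-induced dependent left truncation. arXiv:2208.06836.

Westling, T., Luedtke, A., Gilbert, P. B., Carone, M. (2024). Inference for treatment-specific survival curves using machine learning. *J. Amer. Statist. Assoc.* 119, 1541–1553.

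Xia, J., Zhan, Z., Zhang, J. (2022). Doubly robust estimation of optimal treatment regimes for survival data using an instrumental variable. arXiv:2210.05538.

Xu, W., Zhang, Y., Gerhard, T., Tan, Z. (2026). Re-examining and calibrating weighted survival analysis for causal inference. arXiv:2605.15702.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
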